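# Filtered Tensor Sketch: Dimensionality Reduction Whose Variance Ignores the Largest Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Count sketch and its tensor versions give an unbiased estimate of each entry of a tensor $\mathcal T$. With $M$ counters, the benchmark variance is $\|\mathcal T\|_F^2/M$, so a few large entries can dominate the variance at every other entry. We propose the filtered tensor sketch (FTS), which removes their contribution entirely. For every fixed tensor order, its estimates are exactly unbiased and have variance at most $(1+\epsilon)\|\mathcal T_{-k}\|_F^2/M$, where $\mathcal T_{-k}$ is $\mathcal T$ without its $k=\lfloor c\epsilon^5M\rfloor$ largest entries. There is no failure event, no logarithmic factor and no dependence on the mode sizes. The leading constant $1$ and the linear growth of $k$ with $M$ are optimal among all linear sketches and all decoders. Every counter is a rank-one measurement, so Kronecker products and Tucker, CP and tensor-train forms can be sketched from their factors. The general decoder contains a nonconvex step. A second version needs only least-squares problems of logarithmic size, and adds $M^{-\gamma}\|\mathcal T\|_F^2$ to the variance for any chosen constant $\gamma$.

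## 1. Introduction

Large tensors often arise as products or contractions of small factors. A useful sketch of such a tensor can be computed from the factors and can then estimate any requested entry. Unbiasedness and variance are the natural guarantees, because the estimates are often summed or averaged in later computations.

Shi & Anandkumar (2019a) introduced the multi-dimensional tensor sketch (MTS), which hashes mode $l$ into $m_l$ buckets. Their main theorem states that each entry has an unbiased estimate with variance at most $\|\mathcal T\|_F^2/M$, where $M=m_1\cdots m_N$. For MTS itself this bound needs a correction, which they made in a later version (Section 2.2). It does hold for count sketch (Charikar et al., 2002) and TensorSketch (Pagh, 2013).

This bound is weak when a few entries carry most of the norm. Medians of several sketches give errors that depend only on the remaining entries, but only outside a failure event. On that event the error is as large as the largest entries, which therefore return in the variance. Larsen et al. (2021) point out this gap between residual bounds and variance bounds. We close it, for vectors and for tensors of every order.

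**Main contributions:** We replace $\|\mathcal T\|_F$ in the variance bound by the residual norm $\|\mathcal T_{-k}\|_F$, with $k$ proportional to $M$ (Theorem 2.1). The estimator stays exactly unbiased, the leading constant is $1+\epsilon$, and the sketch of a tensor product is the entrywise product of sketches. We also give a fast version (Theorem 2.2) and a matching lower bound (Theorem 2.3). Table 1 compares the guarantees.

Table 1: Recovery of one entry from $M$ counters.

| Sketch | Guarantee |
|---|---|
| MTS | unbiased, worst-case variance $\lVert\mathcal T\rVert_F^2/\min_l m_l$ |
| Count sketch, TensorSketch | unbiased, variance $\lVert\mathcal T\rVert_F^2/M$ |
| Median of three (Larsen et al., 2021) | mean squared error $O(\min\{\lVert\mathcal T\rVert_1^2/M^2,\ \lVert\mathcal T\rVert_F^2/M\})$ |
| Median of $d$ | squared error $O(d\lVert\mathcal T_{-\Theta(M/d)}\rVert_F^2/M)$ with probability $1-e^{-\Omega(d)}$ |
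| **FTS** | **unbiased, variance** $(1+\epsilon)\lVert\mathcal T_{-\lfloor c\epsilon^5M\rfloor}\rVert_F^2/M$ |

## 2. Filtered Tensor Sketch

We first fix notation and review the earlier sketches. We then describe FTS, state its guarantees and apply it to Kronecker products.

### 2.1. Tensors

Let $I=[n_1]\times\cdots\times[n_N]$ and $\mathcal T\in\mathbb C^I$. We obtain $\mathcal T_{-k}$ by setting the $k$ entries of largest modulus to zero. The norm $\|\cdot\|_p$ is entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For complex $X$, $\mathbf{Var}(X)=\mathbf E|X-\mathbf EX|^2$. We measure size in counters and assume exact arithmetic.

A **product function** on $I$ has the form $f(j)=\prod_lf_l(j_l)$. A **rank-one sketch** with $M$ counters is given by matrices $S_l\in\mathbb C^{M\times n_l}$ and stores

$$\sum_{j\in I}\mathcal T_j\prod_{l=1}^NS_l(t,j_l),\qquad t\in[M].\tag{1}$$

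A **random phase** is a product function $\sigma$ whose factor values $\sigma_l(a)$ are independent and uniform on the unit circle. It satisfies $\mathbf E\,\sigma(j)\overline{\sigma(j')}=\delta_{jj'}$.

An **additive hash** into $\mathbb Z_B$ is $h(j)=\sum_lh_l(j_l)$, with all $h_l(a)$ independent and uniform. The $B$ bucket indicators $\mathbf 1[h(j)=b]$ span the same space as the $B$ product functions $e^{2\pi\sqrt{-1}\,rh(j)/B}$. Thus a table of buckets is a rank-one sketch after a discrete Fourier transform.

### 2.2. Count Sketch and MTS

Count sketch adds randomly signed entries into random buckets. TensorSketch does this with an additive hash and product signs. MTS uses product signs and the bucket $(h_1(j_1),\dots,h_N(j_N))$.

In MTS, two indices that differ only in mode $l$ collide with probability $1/m_l$. For the matrix $e_1e_2^{\top}$, the variance at entry $(1,1)$ is therefore $1/m_2$ rather than $1/(m_1m_2)$. The revised bound of Shi & Anandkumar (2019b) includes such terms.

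With fully random hash tables, none of these sketches has mean squared error bounded by any multiple of $\|\mathcal T_{-1}\|_F^2$, whatever the decoder and the number of repetitions. Indeed, two coordinate tensors have identical sketches with positive probability, although both have residual zero.

### 2.3. Proposed: Filtered Tensor Sketch (FTS)

A **block** is a random list of product functions. A **copy** of the block with phase $\sigma$ stores $\sum_jf(j)\sigma(j)\mathcal T_j$ for each $f$ in the list. A **filter** for the query $i$ is a function $w$ in the span of the block with $w(i)=1$. From the copy we can compute

$$X(w,\sigma)=\overline{\sigma(i)}\sum_jw(j)\sigma(j)\mathcal T_j .$$

If $\sigma$ is a random phase independent of $w$, then

$$\mathbf E[X(w,\sigma)\mid w]=\mathcal T_i,\qquad \mathbf{Var}(X(w,\sigma)\mid w)=V(w):=\sum_{j\ne i}|w(j)\mathcal T_j|^2.\tag{2}$$

FTS learns filters that nearly vanish at the large entries, without identifying their indices. It learns them from separate **pilot** counters, tests them with fresh phases, and applies the winner with one more phase.

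Two kinds of blocks, defined in Appendix A, supply the filters. Each kind uses $O_N(K)$ counters to cancel $K$ large entries. A *local block* gives variance of the right order but may fail with probability $2/K$. A *global block* loses a polynomial factor in $K$ but works almost surely.

**Algorithm 1: Filtered Tensor Sketch.** The parameters $R,K,B_0,\eta$ are fixed in Appendix B.5, and $K$ divides $B_0$. All draws are independent.

*Compress.*

1. Draw an additive hash $h^0$ into $\mathbb Z_{B_0}$. Its buckets form the *fine block*. The buckets of $h^0\bmod K$ form the *coarse block*.
2. Draw $R$ local blocks and $R$ global blocks, and store their pilots.
3. Draw random phases $\sigma^0,\dots,\sigma^{32}$. Store the fine block with phase $\sigma^0$, and every other block with all 33 phases.

*Decompress entry $i$.*

1. Learn a list of filters $w$ with weights $\lambda(w)$ from each pilot. Add the indicator of the coarse bucket of $i$, with weight $\eta$.
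2. Select a filter $w$ that minimizes $\lambda(w)\hat V(w)$, where
$$\hat V(w)=\prod_{r=1}^{16}\big|X(w,\sigma^{2r-1})-X(w,\sigma^{2r})\big|^{1/8}.$$
3. If the coarse filter was selected, replace it by the indicator of the fine bucket of $i$. Return $\hat{\mathcal T}_i=X(w,\sigma^0)$.

**Theorem 2.1 (FTS recovery analysis).** For every $N\ge1$ there is $c=c(N)>0$ with the following property. Let $n_1,\dots,n_N,M\ge1$, $\epsilon\in(0,1]$ and $k=\lfloor c\epsilon^5M\rfloor$. Then FTS is a rank-one sketch with at most $M$ counters, drawn independently of the data, and for every $\mathcal T\in\mathbb C^I$ and $i\in I$,

$$\mathbf E\,\hat{\mathcal T}_i=\mathcal T_i,\qquad \mathbf{Var}(\hat{\mathcal T}_i)\le(1+\epsilon)\frac{\|\mathcal T_{-k}\|_F^2}{M}.$$

In particular, a tensor with at most $k$ nonzero entries is recovered exactly with probability one. Also, $\|\mathcal T_{-k}\|_F^2\le(k+1)^{1-2/p}\|\mathcal T\|_p^2$. So the single sketch with $\epsilon=1$ has variance $O_{N,p}(\|\mathcal T\|_p^2/M^{2/p})$ for all $0<p\le2$ at once. The cases $p=1,2$ give the median-of-three bound up to constants.

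For real $\mathcal T$ one should return $\operatorname{Re}\hat{\mathcal T}_i$. Since $\mathbf E\,\sigma(j)\sigma(j')\overline{\sigma(i)}^2=0$ for $j,j'\neq i$, this halves the variance. The leading constant is therefore the same when we count $2M$ real counters.

For $N\ge2$, decoding a global block involves a nonconvex minimization whose size depends only on $M$ and $N$. We do not have a polynomial-time algorithm for it. Omitting the global blocks costs only a small additive term.

**Theorem 2.2 (Fast FTS recovery analysis).** Fix $N$ and $\gamma>0$. There are $c=c(N,\gamma)>0$ and an unbiased version of FTS with at most $M$ counters such that, for $k=\lfloor c\epsilon^5M\rfloor$,

$$\mathbf{Var}(\hat{\mathcal T}_i)\le(1+\epsilon)\frac{\|\mathcal T_{-k}\|_F^2}{M}+M^{-\gamma}\|\mathcal T\|_F^2.$$

When it is stored as tables of buckets, an update or query touches $O(\log M)$ counters. A query solves $O(\log M)$ norm-constrained least-squares problems in $O(\log M)$ unknowns.

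**Theorem 2.3 (Optimality).** Let $n=|I|>M$ and $1\le k<n$. Suppose a random linear sketch with $M$ counters, over $\mathbb R$ or $\mathbb C$, has a possibly biased decoder with $\mathbf E|\hat{\mathcal T}_i-\mathcal T_i|^2\le v\|\mathcal T_{-k}\|_F^2$ for all $i$ and all $\mathcal T$ over that field, where $v<\infty$. Then

$$k\le M\qquad\text{and}\qquad v\ge\frac{n-M}{n-k}\cdot\frac1{M-k+1}.$$

As $n\to\infty$, this shows that neither the leading constant nor the order of $k$ in $M$ can be improved. Applied to a long fibre, it also shows that a single modewise product cannot replace (1), since that product has rank at most $m_l$ on the fibre. The proofs are in Appendix B.

### 2.4. Example: Kronecker Product

For $n\times n$ matrices $A,A'$, the Kronecker product $A\otimes A'$ is a rearranged tensor of order four. Sketch $A$ with $S_1,S_2$ and $A'$ with $S_3,S_4$. Writing $\circ$ for the entrywise product, (1) gives

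$$\mathrm{FTS}(A\otimes A')=\mathrm{FTS}(A)\circ\mathrm{FTS}(A').$$

Let $a=\lfloor\sqrt k\rfloor$. By Theorem 2.1, every entry has an unbiased estimate with variance at most

$$\frac{1+\epsilon}{M}\Big(\|A_{-a}\|_F^2\|A'\|_F^2+\|A\|_F^2\|A'_{-a}\|_F^2\Big).$$

The sketch of Theorem 2.2 is formed in $O((n^2+M)\log M)$ operations using the FFT.

## 3. Sketching Factored Tensors

Equation (1) also lets us sketch a decomposed tensor without expanding it. We display order three, with mode size $n$ and rank $r$. Let $\mu$ be the cost of applying one $S_l$ to a vector. It is $O(Mn)$ once the matrices are formed, and $O((n+M)\log M)$ for the fast version.

### 3.1. Tucker and CP Forms

For a Tucker tensor with core $\mathcal G$ and factors $U_1,U_2,U_3$,

$$\mathrm{FTS}(\mathcal T)_t=\sum_{a,b,d}\mathcal G_{abd}(S_1U_1)_{ta}(S_2U_2)_{tb}(S_3U_3)_{td}.$$

This costs $O(r\mu+Mr^3)$. For a CP tensor the core is diagonal and the cost is $O(r\mu+Mr)$.

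### 3.2. Tensor-Train Form

If $\mathcal T_j=G_1[j_1]G_2[j_2]G_3[j_3]$, then counter $t$ is the ordered product of the three matrices $\sum_aS_l(t,a)G_l[a]$. This costs $O(r^2\mu+Mr^2)$.

These identities are exact. Theorems 2.1 and 2.2 therefore apply unchanged, and neither the rank nor the norms of the factors enter the variance.

## 4. Related Work

Count sketch is due to Charikar et al. (2002). Pagh (2013) and Pham & Pagh (2013) developed its multiplicative form, which is our fine block with complex phases in place of signs. Later tensor sketches improve the dependence on the order for inner products and contractions (Ahle et al., 2020; Heddes et al., 2026; Sharma et al., 2026). Those bounds involve the full norms of the inputs.

Residual bounds that hold with high probability go back to Charikar et al. (2002). Pagh (2013) gave them for matrix products, and Minton & Price (2014) sharpened them. Related guarantees hold in compressed sensing, with size depending on the ambient dimension (Cohen et al., 2009), and for set queries, where the indices to be removed are supplied (Price, 2011). The closest variance result is that of Larsen et al. (2021). Like them, we use a constant number of repetitions to turn a weak moment into a stronger one. We know of no earlier sketch of size $O(k)$ with variance $O(\|\mathcal T_{-k}\|_F^2/k)$, even for $N=1$.

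Several of our tools are borrowed. Cancelling exponentials with a polynomial is Prony's idea. Our learning rule is a norm-constrained variant of the spectral filters of Capon (1969) and Li & Stoica (1996), and comparing a learned filter with an ideal one follows Juditsky & Nemirovski (2009). Geometric means were used as sketch estimators by Li (2008). Lemma B.5 adapts the grouping argument of Pătraşcu & Thorup (2012) for tabulation hashing. Lemma B.7 is a covering argument for polynomial images, of the kind developed by Zhang & Kileel (2023). Lemma B.4 concerns Vandermonde matrices with random nodes, whose extreme singular values were studied by Tucci & Whiting (2014).

## 5. Conclusion

A sketch with $M$ rank-one counters can remove a number of large entries proportional to $M$ from the variance, while staying unbiased and keeping the optimal leading constant. We have not optimized the dependence of $k$ on $N$ and $\epsilon$, and we make no claim about practical performance. For $N\ge2$, a polynomial-time decoder with exactly the guarantee of Theorem 2.1 remains open.

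## A. Algorithms used in the main paper

Write

$$v_d(x)=(1,x,\dots,x^{d-1})^{\top},\qquad \phi_d(x)=\frac1d\sum_{t<d}x^t.$$

The integer $C_0$ is the absolute constant of Lemma B.4. The symbol $\top$ denotes the transpose without conjugation.

### A.1. Learning a list of filters

The input is a matrix $Y$ and nonzero vectors $a_i,b_i$. Let $\Pi$ be the orthogonal projector onto $\{q:b_i^{\top}q=0\}$. For $s=0,1,2,\dots$, let $p_s$ be the least-norm solution of

$$\text{minimize }\|p^{\top}Y\Pi\|\quad\text{subject to}\quad p^{\top}a_i=1,\quad\|p\|\le2^s.\tag{3}$$

Skip infeasible values of $s$, and give $p_s$ the weight $2^s$. Stop once $p_s$ is also optimal without the norm constraint. This happens after finitely many steps, and larger $s$ would return the same vector.

### A.2. Local block

Set

$$D=(4N)^N,\qquad B=\lceil K/\ln K\rceil,\qquad \ell=\lceil(D+2)\ln K\rceil,\qquad L=(2DC_0+2)\ell.$$

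Draw an additive hash $h$ into $\mathbb Z_B$ and two random phases $z,\sigma$. Up to the Fourier transform in $b$, the block consists of the $O_N(K)$ functions

$$\mathbf 1[h(j)=b]\,z(j)^t,\qquad b\in\mathbb Z_B,\quad 0\le t<2L+(8D+2)\ell.$$

Its pilot is the copy with phase $\sigma$.

For the query $i$, put $u_j=z(j)/z(i)$ and $a_j=b_j=L^{-1/2}v_L(u_j)$. Apply (3) to

$$Y=\sum_{j:\,h(j)=h(i)}\mathcal T_j\sigma(j)\phi_\ell(u_j)\,a_jb_j^{\top}.$$

Each entry of $Y$ is a known linear combination of pilot counters. The learned filters are

$$w_s(j)=\mathbf 1[h(j)=h(i)]\,\phi_\ell(u_j)^{8D+2}\,p_s^{\top}a_j.$$

They lie in the span of the block and satisfy $w_s(i)=1$.

### A.3. Global block

Let $\mathcal C(d,r)$ be the closure of the set of sums of $r$ tensors $y_0\,v_d(y_1)\otimes\cdots\otimes v_d(y_N)$, with $y_0,\dots,y_N\in\mathbb C$. A **$(d,r)$-matrix** has $16(N+1)r$ rows, which are independent random phases on $\{0,\dots,d-1\}^N$.

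For this block, set $L=C_0K+1$. Draw random phases $z,\sigma$ on $I$, a $(2L,2K+2)$-matrix $G$ and an $(L,K+1)$-matrix $G'$. Define

$$b_j=L^{-N/2}\bigotimes_lv_L(z_l(j_l)),\qquad a_j=\frac{G'b_j}{\|G'\|},\qquad \mathcal Y=\sum_j\mathcal T_j\sigma(j)\bigotimes_lv_{2L}(z_l(j_l)).$$

The block consists of the coordinates of $j\mapsto a_j$, and the pilot is $G\mathcal Y$. The rows of $G$ and $G'$ are product functions, so the pilot and each copy consist of $O_N(K)$ rank-one counters.

To decode, choose $\hat{\mathcal Y}\in\mathcal C(2L,K+1)$ minimizing $\|G\hat{\mathcal Y}-G\mathcal Y\|$. By Lemma B.7, $G$ is almost surely bounded below on this closed cone, so a minimizer exists. Define

$$\mathrm{Hank}(\mathcal Z)_{\alpha,\alpha'}=L^{-N}\mathcal Z_{\alpha+\alpha'},\qquad\alpha,\alpha'\in\{0,\dots,L-1\}^N.$$

Apply (3) to $Y=G'\,\mathrm{Hank}(\hat{\mathcal Y})/\|G'\|$. The learned filters are $w_s(j)=p_s^{\top}a_j$.

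For $N=1$, the vector $\mathcal Y$ has only $O(K)$ entries. We can then store it and take $\hat{\mathcal Y}=\mathcal Y$, which removes the nonconvex step.

## B. Proofs of the theorems and lemmas

Unless stated otherwise, the positive constants $C$ and $\beta\le1$ depend only on $N$ and may change from line to line. We assume that $K$ exceeds a sufficiently large constant depending on $N$.

Call a nonnegative random variable $Z$ **tame** if $\mathbf EZ^\beta\le C$ for such constants. Then $\Pr[Z>t]\le Ct^{-\beta}$. Sums and products of boundedly many tame variables are tame, regardless of their dependence. This follows from $(x+y)^\beta\le x^\beta+y^\beta$ and the Cauchy–Schwarz inequality.

Call a variable **moderate** if it is at most $K^C$ times a tame one. Moderate variables have the same closure properties. A sum of $K+1$ moderate variables with common constants is also moderate.

In B.1–B.5, fix $\mathcal T$, a query $i$, and a set $H\subseteq I\setminus\{i\}$ with $|H|\le K$. Put

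$$\tau^2=\sum_{j\notin H\cup\{i\}}|\mathcal T_j|^2.$$

When $\tau=0$, the quantities that we divide by $\tau$ vanish, and we read those ratios as zero.

### B.1. Selecting and learning filters

**Lemma B.1.** For a nonzero tensor $x$ of order $N$ and a random phase $\sigma$,

$$\mathbf E\Big|\sum_jx_j\sigma(j)\Big|^{-1/4}\le C\|x\|^{-1/4}.$$

**Proof.** First let $N=1$, $\|x\|=1$ and $\xi=\sum_ax_a\sigma(a)$. The Bessel function $J_0$ satisfies $|J_0(y)|\le(1+c_0y^2)^{-1/4}$ for an absolute $c_0>0$. This follows from $J_0(y)=1-y^2/4+O(y^4)$ near zero, $|J_0(y)|<1$ for $y>0$, and $J_0(y)=O(y^{-1/2})$.

At a frequency of length $y$, the planar characteristic function of $\xi$ therefore has modulus

$$\prod_a|J_0(|x_a|y)|\le(1+c_0y^2)^{-1/4}.$$

With $g$ a standard Gaussian vector in $\mathbb R^2$, we get

$$\Pr[|\xi|\le t]\le\sqrt e\,\mathbf Ee^{-|\xi|^2/(2t^2)}\le\sqrt e\,\mathbf E(1+c_0|g|^2/t^2)^{-1/4}\le C\sqrt t.$$

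Hence $\mathbf E|\xi|^{-1/4}\le C$.

Next let the $x_a$ be vectors with $\sum_a\|x_a\|^2=1$. Let $\xi_u$ be the coordinates of $\xi=\sum_ax_a\sigma(a)$ that do not vanish identically, and put $\pi_u=\mathbf E|\xi_u|^2$. Since $\sum_u\pi_u=1$, convexity gives

$$\|\xi\|^{-1/4}\le\sum_u\pi_u\big(|\xi_u|^2/\pi_u\big)^{-1/8}.$$

So $\mathbf E\|\xi\|^{-1/4}\le C$. Apply this bound conditionally while contracting the $N$ modes one at a time. $\square$

**Lemma B.2 (Selection).** Fix a finite list of filters with positive weights, and select from it as in Algorithm 1. For any two members $w,w'$,

$$V(w)\Pr[w\text{ is selected}]\le C\,\frac{\lambda(w')V(w')}{\lambda(w)}.$$

**Proof.** Assume $V(w)>0$, and let $\Delta=X(w,\sigma^1)-X(w,\sigma^2)$. Given $\sigma^2$, we have $|\Delta|=|\sum_jx_j\sigma^1(j)|$, where $x_j=w(j)\mathcal T_j$ for $j\ne i$ and $x_i=\mathcal T_i-X(w,\sigma^2)$. Since $\|x\|^2\ge V(w)$, Lemma B.1 gives $\mathbf E|\Delta|^{-1/4}\le CV(w)^{-1/8}$.

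The 16 factors of $\hat V(w)$ are independent, so $\mathbf E\hat V(w)^{-2}\le CV(w)^{-2}$. Similarly, (2) and Jensen's inequality give $\mathbf E\hat V(w')^2\le4V(w')^2$.

If $w$ is selected, then $\lambda(w')\hat V(w')/(\lambda(w)\hat V(w))\ge1$. Apply the Markov and Cauchy–Schwarz inequalities to this ratio. $\square$

**Lemma B.3 (Learning).** Let $i\notin H'$, $\|a_i\|\le1$ and

$$Y=\sum_{j\in H'\cup\{i\}}c_ja_jb_j^{\top}+\Xi.$$

Suppose that vectors $p$ and $q_j$, $j\in H'$, satisfy $p^{\top}a_{j'}=\delta_{ij'}$ and $b_{j'}^{\top}q_j=\delta_{jj'}$ for all $j'\in H'\cup\{i\}$. Put $\kappa=\|p\|$. Then the list produced by (3) contains a vector $p_s$ with $2^s\le2\kappa$ and

$$|c_j\,p_s^{\top}a_j|\le3\kappa\|\Xi\|\|q_j\|\qquad(j\in H').$$

**Proof.** Since $\kappa\ge1$, we can choose $s\ge0$ with $\kappa\le2^s<2\kappa$. If the list stops earlier, it contains the same vector $p_s$ with a smaller weight.

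The vector $p$ is feasible in (3), and $b_i^{\top}\Pi=0$. Hence

$$\|p_s^{\top}Y\Pi\|\le\|p^{\top}Y\Pi\|=\|p^{\top}\Xi\Pi\|\le\kappa\|\Xi\|.$$

Because $\Pi q_j=q_j$, we have $c_jp_s^{\top}a_j=p_s^{\top}Y\Pi q_j-p_s^{\top}\Xi q_j$. The claim follows. $\square$

### B.2. Polynomials with prescribed random zeros

Here $\|f\|_\infty$ is the maximum of $|f|$ on the unit circle, and all constants are absolute.

**Lemma B.4.** There is an integer $C_0$ with the following property. Let $\ell\ge1$ and $0\le m\le\ell$ be integers, and let $z_1,\dots,z_m$ be independent and uniform on the unit circle. There is a random polynomial $f$ of degree at most $C_0\ell$ such that, almost surely, $f(1)=1$ and $f(z_u)=0$ for all $u$, and such that

$$\mathbf E\|f\|_\infty^{1/2}\le C_0.$$

**Proof.** We start from equally spaced zeros and move some of them to the points $z_u$.

*Construction.* Let $Q=C_*\ell$, where $C_*$ is a large multiple of 6. The $Q$-th roots of unity cut the circle into $Q$ cells, whose midpoints are the roots of $x^Q+1$. Let $d$ be arc distance, scaled so that a cell has length one. Then

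$$4d(x,y)/Q\le|x-y|\le2\pi d(x,y)/Q.$$

Insert the points by linear probing: each takes the first unoccupied cell counterclockwise from its own, starting with its own. The maximal runs of occupied cells are disjoint arcs $J$. They partition $[m]$ into sets $S$ such that $J$ has $|S|$ cells and contains $z_u$ for every $u\in S$.

For any arc $J$ of $r$ cells and any $r$-set $S\subseteq[m]$, where $1\le r\le m$, define

$$F_{J,S}(x)=\prod_{u\in S}\frac{x-z_u}{1-z_u}\prod_{\omega}\frac{1-\omega}{x-\omega},$$

where $\omega$ ranges over the midpoints in $J$. Then

$$g(x)=\frac{x^Q+1}{2}\prod_{\text{runs }(J,S)}F_{J,S}(x)$$

is a polynomial of degree $Q$ with $g(1)=1$ and $g(z_u)=0$ for all $u$.

*Reduction to one arc.* Fix $\zeta$ with $\zeta^{3Q}=1$, and put $\Delta=d(\zeta,1)$. For every pair $(J,S)$, whether or not it is a run, let

$$X_{J,S}=\mathbf 1[z_u\in J\text{ for all }u\in S]\,\big(|F_{J,S}(\zeta)|^{1/2}-1\big)_+.$$

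We have $|g(\zeta)|^{1/2}\le\prod_{\text{runs}}(1+X_{J,S})$. Expand this product, and enlarge the sum to all families of pairs whose sets $S$ are disjoint. Within each such family the variables are independent. Therefore

$$\mathbf E|g(\zeta)|^{1/2}\le\prod_{J,S}(1+\mathbf EX_{J,S})\le\exp\Big(\sum_{r=1}^m(e/C_*)^r\sum_{|J|=r}e_J\Big).\tag{4}$$

Here $e_J$ is the mean of $X_{J,S}$ given that all its points lie in $J$, and we used $\binom mr(r/Q)^r\le(e/C_*)^r$.

We claim that $\sum_{|J|=r}e_J\le C^r\ln(2+\Delta)$. Match the indices $u\in S$ with the midpoints $\omega_u$ of $J$ in a fixed way. Then $d(z_u,\omega_u)\le r$ and $F_{J,S}(\zeta)=\prod_u\rho_u$, where

$$\rho_u=\frac{(\zeta-z_u)(1-\omega_u)}{(\zeta-\omega_u)(1-z_u)}=1+\frac{(\zeta-1)(z_u-\omega_u)}{(\zeta-\omega_u)(1-z_u)}.\tag{5}$$

*Near arcs.* There are $O(r)$ arcs of length $r$ within distance $r$ of $1$ or $\zeta$. The first expression in (5) gives

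$$|\rho_u|\le\Big(1+\frac{2r}{d(\zeta,\omega_u)}\Big)\Big(1+\frac{2r}{d(1,z_u)}\Big).$$

The $v$-th nearest midpoint to $\zeta$ is at distance at least $v/6$. So the first factors have product at most $(13r)^r/r!\le(13e)^r$. The second factors are independent. Their square roots have bounded means, because $\Pr[d(1,z_u)\le t\mid z_u\in J]\le2t/r$. Thus $e_J\le C^r$.

*Far arcs.* For the other arcs, put

$$t_J=\frac{r\Delta}{d(1,J)\,d(\zeta,J)}.$$

Since $\Delta\le d(1,J)+r+d(\zeta,J)$, we have $t_J\le3$, and the larger of the two distances is at least $\Delta/3$. The second expression in (5) gives $|\rho_u|\le1+3t_J$. By convexity,

$$e_J\le(1+3t_J)^r-1\le10^rt_J.$$

For each integer $v\ge1$, only $O(1)$ arcs of length $r$ have their smaller distance in $[v,v+1)$. Hence

$$\sum_{\text{far }J}t_J\le Cr\sum_{v\ge1}\frac{\Delta}{v\max(v,\Delta/3)}\le Cr\ln(2+\Delta).$$

This proves the claim. For $C_*$ large enough, (4) now gives $\mathbf E|g(\zeta)|^{1/2}\le2+\Delta$.

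*Damping.* Set $f=g\,\phi_{Q/6}^6$, which has degree less than $2Q$. Since $|\phi_{Q/6}(\zeta)|\le\min(1,3/\Delta)$,

$$\sum_{\zeta^{3Q}=1}\mathbf E|f(\zeta)|^{1/2}\le C.$$

The Cauchy–Schwarz inequality and Parseval's identity give $\|f\|_\infty^2\le\sum_{\zeta^{3Q}=1}|f(\zeta)|^2$. Thus $\|f\|_\infty^{1/2}\le\sum_\zeta|f(\zeta)|^{1/2}$, which completes the proof. $\square$

### B.3. Analysis of the local block

The values $z(j)$ of a random phase are dependent, so Lemma B.4 does not apply to them directly. We split them into independent sets.

Identify $j\in I$ with the incidence vector of its $N$ **symbols** $(l,j_l)$. Call a set of indices **free** if these vectors are linearly independent. On a free set the values $z(j)$ are independent and uniform, because every nontrivial product of their integer powers has mean zero.

Any set of at most three indices is free. Indeed, the coefficients of a linear dependence must sum to zero, and three distinct vertices of a cube are never collinear.

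**Lemma B.5.** Let $H'=\{j\in H:h(j)=h(i)\}$, with the parameters of A.2. With probability at least $1-2/K$, we have $|H'|\le\ell$, and $H'$ splits into at most $D$ sets $P$ such that $P\cup\{i\}$ is free.

**Proof.** Consider a nonempty $H''\subseteq H$. Let $v\ge1$ be the largest number, over the modes, of symbols that occur in $H''$ but not in $i$. Then $|H''|\le(v+1)^N\le(2v)^N$. So one of these symbols occurs in at most $|H''|/v\le2K^{1-1/N}$ members of $H''$.

Starting from $H$, repeatedly remove the members containing such a symbol, and then reverse the order of removal. This partitions $H$ into groups $H_1,H_2,\dots$ of size at most $2K^{1-1/N}$. All members of $H_u$ contain a symbol $\alpha_u$ that occurs neither in $i$ nor in any earlier group. Put $X_u=|H_u\cap H'|$.

If $X_u>D=(4N)^N$, then $H_u\cap H'$ has $4N$ members whose symbols in some mode differ from each other and from that of $i$. For any fixed $4N$ indices of this kind, the differences $h(j)-h(i)$ are independent and uniform. Therefore, for large $K$,

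$$\Pr[\max_uX_u>D]\le K\big(2K^{-1/N}\ln K\big)^{4N}\le1/K.$$

Now reveal the hashes of all symbols other than the $\alpha_u$, and then those of $\alpha_1,\alpha_2,\dots$ in order. The variable $X_u$ is determined at step $u$ and has conditional mean $|H_u|/B$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbf E\exp\Big(\frac1D\sum_u\min(X_u,D)\Big)\le\exp\Big(\frac{2|H|}{BD}\Big)\le K^{2/D}.$$

So $\sum_u\min(X_u,D)>\ell$ has probability at most $1/K$.

Outside these two events, $|H'|\le\ell$. Give the members of each $H_u\cap H'$ distinct colours from $[D]$. List $i$ first and then one colour class in group order. Each index in the list has a symbol absent from all earlier ones, so the list is free. $\square$

**Lemma B.6 (Local block).** There is a tame variable $Z$ such that, with probability at least $1-2/K$, the local block supplies a filter with

$$\lambda(w)\le Z\qquad\text{and}\qquad\lambda(w)V(w)\le Z\tau^2/K.$$

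**Proof.** The matrix $Y$ has the form in Lemma B.3, with $c_j=\mathcal T_j\sigma(j)\phi_\ell(u_j)$ and with $\Xi$ the contribution of the indices outside $H\cup\{i\}$. Put

$$W=\sum_{\substack{j\notin H\cup\{i\}\\h(j)=h(i)}}|\mathcal T_j\phi_\ell(u_j)|^2.$$

We have $\|a_jb_j^{\top}\|=1$ and, for $j\ne i$, $\mathbf E|\phi_\ell(u_j)|^2=1/\ell$. Orthogonality of the pilot phases gives

$$\mathbf E\|\Xi\|^2=\mathbf EW=\frac{\tau^2}{B\ell}\le\frac{\tau^2}K.$$

So $K\|\Xi\|^2/\tau^2$ and $KW/\tau^2$ are tame.

Now condition on any $h$ for which the conclusion of Lemma B.5 holds. We construct $p$ and $q_j$ from polynomials. Suppose $\deg f\le L-\ell$ and $|y|=1$. The polynomial $f(x)\phi_\ell(x/y)$ has degree less than $L$, and its coefficient vector has norm at most $\|f\|_\infty/\sqrt\ell$. Hence there is a vector $q$ with

$$q^{\top}a_j=f(u_j)\phi_\ell(u_j/y)\ \text{ for all }j,\qquad\|q\|\le\sqrt{L/\ell}\,\|f\|_\infty\le C\|f\|_\infty.\tag{6}$$

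*The vector $p$.* For each part $P$, the points $u_j$, $j\in P$, are independent and uniform. Multiply the polynomials that Lemma B.4 gives for the at most $D$ parts, and apply (6) with $y=1$. This yields the vector $p$ of Lemma B.3, with $\kappa=\|p\|$ tame.

*The vectors $q_j$.* Fix $j\in H'$. By the exchange property of linear independence, removing at most one member from each $P\setminus\{j\}$ makes its union with $\{i,j\}$ free. Make each removed member a part of its own. This splits $H'\setminus\{j\}$ into at most $2D$ sets $P'$ with $P'\cup\{i,j\}$ free.

Given $u_j$, the ratios $u_{j'}/u_j$, $j'\in P'$, are independent and uniform. Let $f_{P'}$ be their polynomial from Lemma B.4. Apply (6) with $y=u_j$ to

$$f(x)=\frac{1-x^\ell}{1-u_j^\ell}\prod_{P'}f_{P'}(x/u_j).$$

This polynomial equals one at $u_j$. It vanishes at $u_i=1$ and at $u_{j'}$ for all other $j'\in H'$. We obtain the required $q_j$, with

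$$\|q_j\|\le\frac{C\,\Phi_j}{|1-u_j^\ell|},\qquad\Phi_j=\prod_{P'}\|f_{P'}\|_\infty.$$

For $\theta=1/(4D)$, Hölder's inequality gives $\mathbf E[\Phi_j^\theta\mid u_j]\le C_0$.

Let $\Gamma=\sum_{j\in H'}\|q_j\|\,|\phi_\ell(u_j)|^{8D+1}$ and $y_j=\ell|1-u_j|$. We have $|\phi_\ell(u_j)|=|1-u_j^\ell|/y_j\le\min(1,2/y_j)$. Therefore

$$\mathbf E\Gamma^\theta\le C\sum_{j\in H'}\mathbf E\big[\min(1,4/y_j^2)\,y_j^{-\theta}\big]\le\frac{C|H'|}{\ell}\int_0^\infty\min(1,4/y^2)\,y^{-\theta}\,dy\le C.$$

These bounds are uniform in $h$. So $\kappa$ and $\Gamma$, set to zero when the conclusion of Lemma B.5 fails, are tame unconditionally.

Finally, take $p_s$ from Lemma B.3. Bound $w_s(j)\mathcal T_j$ by that lemma for $j\in H'$, and use $|p_s^{\top}a_j|\le2\kappa$ for the other indices. This gives $\lambda(w_s)\le2\kappa$ and

$$\lambda(w_s)V(w_s)\le2\kappa\big(9\kappa^2\Gamma^2\|\Xi\|^2+4\kappa^2W\big).$$

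The right side is $\tau^2/K$ times a tame variable. $\square$

### B.4. Analysis of the global block

We use the following bound of Warren (1968) and Pollack & Roy (1993). For an absolute constant $C$, any $s$ real polynomials of degree at most $g\ge1$ in $\nu$ variables realize at most $(Cgs)^\nu$ sign patterns in $\{-,0,+\}^s$.

**Lemma B.7.** Let $G$ be a $(d,r)$-matrix, and let

$$\chi(G)=\sup\{\|\mathcal Z\|/\|G\mathcal Z\|:0\ne\mathcal Z\in\mathcal C(d,r)\}.$$

Then $\Pr[\chi(G)>t]\le C(dr)^C/t$ for $t\ge1$.

**Proof.** Let $\nu=2(N+1)r$. The matrix $G$ has $8\nu$ rows, and its Frobenius norm is the fixed number $\Lambda=\sqrt{8\nu d^N}$. Before taking the closure, $\mathcal C(d,r)$ is the image of a polynomial map $\mathbb R^\nu\to\mathbb R^{2d^N}$ of degree at most $Nd$.

Let $b=\lceil\sqrt{2d^N}\Lambda t\rceil$. Compare each coordinate of this map with each multiple of $1/b$ in $[-1,1]$. Two unit vectors in the image with the same sign pattern are within distance $1/(\Lambda t)$. So these unit vectors have a $1/(\Lambda t)$-net, consisting of unit vectors, of size at most $(C(dr)^Ct)^\nu$.

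If $\chi(G)>t$, some net point $\mathcal Z$ has $\|G\mathcal Z\|\le2/t$. By Lemma B.1, each coordinate of $G\mathcal Z$ has modulus at most $2/t$ with probability at most $Ct^{-1/4}$. The rows are independent, so

$$\Pr[\chi(G)>t]\le\big(C(dr)^Ct\big)^\nu\big(Ct^{-1/4}\big)^{8\nu}\le\big(C(dr)^C/t\big)^\nu.$$

The claim follows because a probability is at most one. $\square$

**Lemma B.8 (Global block).** There is a moderate variable $Z$ such that, almost surely, the global block supplies a filter with $\lambda(w)V(w)\le Z\tau^2/K$.

**Proof.** By Lemma B.7, $\chi(G)$ and $\chi(G')$ are moderate. We bound the quantities in Lemma B.3, taking $H'=H$ and $c_j=\mathcal T_j\sigma(j)$.

*The noise.* Let $\mathcal Y_0\in\mathcal C(2L,K+1)$ be the contribution of $H\cup\{i\}$ to $\mathcal Y$. Then $\mathbf E\|\mathcal Y-\mathcal Y_0\|^2=(2L)^N\tau^2$. Since $\hat{\mathcal Y}-\mathcal Y_0\in\mathcal C(2L,2K+2)$, the minimality of $\hat{\mathcal Y}$ gives

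$$\|\hat{\mathcal Y}-\mathcal Y_0\|\le\chi(G)\|G(\hat{\mathcal Y}-\mathcal Y_0)\|\le2\chi(G)\|G\|\|\mathcal Y-\mathcal Y_0\|.$$

The linear map $\mathrm{Hank}$ does not increase norms, and $\mathrm{Hank}(\mathcal Y_0)=\sum_{j\in H\cup\{i\}}c_jb_jb_j^{\top}$. So $\|\Xi\|\le\|\hat{\mathcal Y}-\mathcal Y_0\|$, and $\|\Xi\|/\tau$ is moderate.

*The vectors $q_j$.* Fix $j\in H\cup\{i\}$. In mode $l$, at most $K$ values $a\ne j_l$ occur in $H\cup\{i\}$. After a rotation, Lemma B.4 gives a polynomial of degree less than $L$ that equals one at $z_l(j_l)$ and vanishes at all these $z_l(a)$. Its coefficient vector has tame norm.

Let $q_j$ be $L^{N/2}$ times the tensor product of these $N$ coefficient vectors. Then $b_{j'}^{\top}q_j=\delta_{jj'}$ on $H\cup\{i\}$, and $\sum_j\|q_j\|^2$ is moderate.

*The vector $p$.* Any $\mathcal Z=b_i-\sum_{j\in H}x_jb_j$ lies in $\mathcal C(L,K+1)$ and satisfies $\mathcal Z^{\top}q_i=1$. Thus

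$$\operatorname{dist}\big(a_i,\operatorname{span}\{a_j:j\in H\}\big)\ge\frac1{\|G'\|\,\chi(G')\,\|q_i\|}.$$

There is a vector $p$ as in Lemma B.3 whose norm $\kappa$ is the reciprocal of this distance. So $\kappa$ is moderate.

Lemma B.3 and $\|a_j\|\le1$ now give

$$\lambda(w_s)V(w_s)\le2\kappa\Big(9\kappa^2\|\Xi\|^2\sum_{j\in H}\|q_j\|^2+4\kappa^2\tau^2\Big),$$

which is $\tau^2/K$ times a moderate variable. $\square$

### B.5. Analysis of FTS recovery error

**Proof of Theorem 2.1.** If $k=0$, use only the fine block, with $B_0=M$. Equation (2) then gives variance at most $\|\mathcal T\|_F^2/M$. Assume from now on that $k\ge1$.

*The best learned filter.* Consider one local block and one global block. By Lemmas B.6 and B.8, there is a constant $\alpha\ge1$ such that, for $t\ge1$, the probability that neither supplies a filter with $\lambda V\le t\tau^2/K$ is at most

$$\min\big\{Ct^{-\beta}+2/K,\ C(K^\alpha/t)^\beta\big\}\le Ct^{-\beta'},\qquad\beta'=\min\{\beta/2,\,1/(2\alpha)\}.$$

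For the inequality, use the first term when $t\le K^{2\alpha}$ and the second otherwise.

Set $R=\lceil2/\beta'\rceil$, and let $V^*$ be the minimum of $\lambda V$ over all learned filters. The blocks are independent, so $\Pr[V^*>t\tau^2/K]\le Ct^{-2}$. Hence

$$\mathbf EV^*\le C\tau^2/K.\tag{7}$$

*Parameters.* Since $R$ depends only on $N$, all counters outside the fine block number at most $C_1K$, for some $C_1=C_1(N)$. Set

$$K=\Big\lfloor\frac{\epsilon M}{4(C_1+1)}\Big\rfloor,\qquad\eta=\sqrt{k/K},$$

and let $B_0$ be the largest multiple of $K$ not exceeding $M-C_1K$. The sketch has at most $M$ counters. Also $B_0\ge(1-\epsilon/4)M$, so $1/B_0\le(1+\epsilon/3)/M$.

The assumption $k\ge1$ implies $\epsilon^5M\ge1/c$. For small $c$, it follows that $K$ is as large as we required, that $K\ge\epsilon M/(8C_1+8)$, and that $k\le K$. Let $H$ consist of the indices of the $k$ largest entries, with $i$ removed. Then $\tau\le\|\mathcal T_{-k}\|_F$.

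*The selected filter.* Let $V_0\le V_1$ be the values of $V$ for the fine and coarse filters. Let $w$ be the filter finally applied, and let $\bar V$ be the mean of $V(w)$ over $\sigma^1,\dots,\sigma^{32}$ alone.

The reciprocal weights of the learned filters sum to at most $4R$. Apply Lemma B.2 first with $w'$ the coarse filter, and then with $w'$ the learned filter attaining $V^*$. Since $V_0\le V_1$ and $\eta\le1$, we obtain

$$\bar V\le V_0+C\eta V_1\qquad\text{and}\qquad\bar V\le CV^*/\eta.\tag{8}$$

Let $\Omega$ be the event that a member of $H$ lies in the coarse bucket of $i$. It has probability at most $k/K$ and is independent of $V^*$. Off $\Omega$, no member of $H$ contributes to $V_0$ or $V_1$. Thus

$$\mathbf E[V_0\mathbf 1_{\Omega^c}]\le\tau^2/B_0,\qquad\mathbf E[V_1\mathbf 1_{\Omega^c}]\le\tau^2/K.$$

Use the first bound of (8) off $\Omega$ and the second on $\Omega$. Since $k/(K\eta)=\eta$,

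$$\mathbf EV(w)\le\frac{\tau^2}{B_0}+C\eta\frac{\tau^2}K+C\eta\,\mathbf EV^*.\tag{9}$$

By (7), this is at most

$$\tau^2\Big(\frac1{B_0}+\frac{C\sqrt k}{K^{3/2}}\Big)\le\frac{\tau^2}M\Big(1+\frac\epsilon3+C\sqrt c\,\epsilon\Big).$$

The last constant $C$ does not depend on $c$. Choose $c$ so that $C\sqrt c\le2/3$.

The filter $w$ is independent of $\sigma^0$. By (2), the error $\hat{\mathcal T}_i-\mathcal T_i$ has conditional mean zero and finite second moment $\mathbf EV(w)$. This proves both assertions. $\square$

**Proof of Theorem 2.2.** Constants may now also depend on $\gamma$. The case $k=0$ is as before. For $k\ge1$, omit the global blocks, and restrict (3) to $2^s\le K$. Add a block consisting of the constant function $1$. Count this function as a learned filter of weight one. It has $V\le\|\mathcal T\|_F^2$.

Let $1\le t\le K$. By Lemma B.6, a local block fails to supply a filter with $\lambda\le t$ and $\lambda V\le t\tau^2/K$ with probability at most $Ct^{-\beta}+2/K\le C't^{-\beta}$. Take $R=\lceil(2\gamma+2)/\beta\rceil$. Integrate this tail up to $t=K$, and use the constant filter when all $R$ blocks fail at $t=K$. In place of (7), we get

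$$\mathbf EV^*\le C\tau^2/K+CK^{-2\gamma-2}\|\mathcal T\|_F^2.$$

Choose the other parameters as before, so that (9) holds. For small $c$, the condition $\epsilon^5M\ge1/c$ makes $K$ larger than both $\sqrt M$ and any prescribed constant. The additional term in (9) is then at most $M^{-\gamma}\|\mathcal T\|_F^2$. Unbiasedness again follows from (2).

An update or query uses one bucket in each of a bounded number of tables, and a bucket holds $O(\log K)$ counters. Each local block requires $O(\log K)$ instances of (3), in $L=O(\log K)$ unknowns. $\square$

### B.6. Analysis of the lower bound

**Proof of Theorem 2.3.** Enlarge the sketch, if necessary, so that its row space $\mathcal W$ has dimension exactly $M$. Fix a set $S$ of $k-1$ indices and an index $i\notin S$.

Draw the entries of $\mathcal T$ as independent centred Gaussians, circularly symmetric in the complex case. Give them variance $\Lambda$ on $S\cup\{i\}$ and variance one elsewhere. Then $\mathbf E\|\mathcal T_{-k}\|_F^2\le n-k$.

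Given the sketching map, the estimator of $\mathcal T_i$ with least mean squared error is linear. Its risk is

$$\min_{w\in\mathcal W}\Big(\Lambda|w_i-1|^2+\Lambda\sum_{j\in S}|w_j|^2+\sum_{j\notin S\cup\{i\}}|w_j|^2\Big).$$

Let $\mathcal W_S$ be the subspace of $\mathcal W$ that vanishes on $S$, and let $\pi_i$ be the $i$-th diagonal entry of its orthogonal projector. As $\Lambda\to\infty$, the risk increases to

$$\min\{\|w\|^2-1:w\in\mathcal W_S,\ w_i=1\}=1/\pi_i-1,$$

which is infinite when $\pi_i=0$. Indeed, if the risks stay bounded, then the minimizers stay bounded, and any limit point of them satisfies the constraints. Monotone convergence gives

$$\mathbf E[1/\pi_i]-1\le v(n-k).\tag{10}$$

Almost surely, then, $\pi_i>0$ for every pair $(S,i)$. So the restriction of $\mathcal W$ to any $k$ coordinates is surjective. It follows that $k\le M$ and

$$\sum_{i\notin S}\pi_i=\dim\mathcal W_S=M-k+1.$$

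By convexity, the average of $1/\pi_i$ over $i\notin S$ is at least $(n-k+1)/(M-k+1)$. Averaging (10) over $i$ gives $v(n-k)\ge(n-M)/(M-k+1)$. $\square$
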